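# Segments are harder than points: $k$-mean clustering on one line and on two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-means and $k$-median problems for $n$ segments, where every point of a segment pays for its distance to the nearest center. Denisov, Dolev, Feldman and Segal reduce these problems to their versions for points, at a cost polynomial in $1/\varepsilon$. We ask whether this cost can be avoided, and show that the answer changes between one line and two. For points on two parallel lines, $k$-means is solvable exactly in polynomial time. We prove that it is NP-hard for unit segments on two parallel lines, and that under the Exponential Time Hypothesis a polynomial dependence on $1/\varepsilon$ is necessary. The same holds for $k$-median of weighted segments. For segments on one line, we compute a $(1+\varepsilon)$-approximation for both problems in time polynomial in the input length, $\log k$ and $\log(1/\varepsilon)$. This is exponentially faster than the reduction to points, in both $k$ and $\varepsilon$.

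## 1 Introduction

Denisov, Dolev, Feldman and Segal [1] cluster segments by replacing each of them with a grid of points. Their result suggests that segments are tractable wherever points are. However, every additional bit of accuracy doubles the grid, even when the resulting point problem can be solved exactly. In this work we ask whether continuity is a source of hardness in its own right: *is there a geometric setting in which points are easy to cluster and segments are not?* We show that two parallel lines are such a setting, and that one line is not.

### 1.1 Segment clustering

We use the loss of [1] with unweighted centers, as in their Corollary 1 and their experiments.

**Definition 1.** A *segment* is a map $\ell:[0,1]\to\mathbb R^d$ of the form $\ell(x)=u+vx$. It is a *point* if $v=0$.

**Problem 1 (Segment clustering).** Let $r\in\{1,2\}$ and $k\ge1$. Let $L$ be a multiset of $n$ segments with rational coordinates and rational weights $w(\ell)>0$. Find a set $C\subset\mathbb R^d$ of at most $k$ centers that minimizes
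$$\mathrm{loss}(C,L):=\sum_{\ell\in L}w(\ell)\int_0^1\min_{c\in C}\|\ell(x)-c\|^r\,dx .$$

We denote the minimum by $\mathrm{opt}$ and the bit length of $L$ by $N$. The input is *unweighted* if all weights equal $1$.

Unlike for points, the optimum may be irrational even for $r=2$. For the point $0$ and the segment $[0,1]$, the two optimal clusters meet at $(\sqrt3-1)/2$. We therefore seek a *high-precision algorithm*: one that attains loss at most $(1+\varepsilon)\mathrm{opt}$ in time $\mathrm{poly}(N,k,\log(1/\varepsilon))$.

### 1.2 Coresets

**Coreset for segments.** By Theorem 2 of [1], a grid of $O(k^{r+2}/\varepsilon)$ points on each segment preserves the loss of every $k$ centers up to a factor of $1\pm\varepsilon$.

**Relation to our goal.** If the segments lie on one line, or on two parallel lines, then so does this coreset, and it can be clustered by dynamic programming. This gives the middle row below. We know of no earlier guarantee with a subpolynomial dependence on $1/\varepsilon$ for these inputs and general $k$.

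| Input | One line | Two parallel lines |
|---|---|---|
| Points | polynomial [2, 3] | high precision; exact for $r=2$ (Proposition 1) |
| Segments, via [1] | $\mathrm{poly}(N,k,1/\varepsilon)$ | $\mathrm{poly}(N,k,1/\varepsilon)$ |
| Segments, this work | $\mathrm{poly}(N,\log k,\log(1/\varepsilon))$ | NP-hard |

### 1.3 Novelty

**Hardness caused by continuity.** Planar $k$-means and $k$-median are NP-hard for points [4, 5]. Hardness is also known for continuous planar demand [6], and for capacitated facilities on a line, where it holds for discrete demand as well [7]. Our instances lie in a class where points are easy.

The reduction uses a feature that finite point sets lack. When a cluster boundary cuts a segment, an arbitrarily small motion of one center transfers mass and moves the next center. A row of clusters can therefore carry a number with many bits. Encoding Partition by running sums is a standard idea in sparse polynomial optimization; see, e.g., [8]. The new step is to make the clustering loss perform the additions.

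**Monge structure.** Exact algorithms for points on a line rely on the Monge inequality [2, 3]. We also use the non-crossing of optimal chains, familiar from [9], and Max's observation [10] that a stationary solution is determined by its beginning. For $r=1$, Cavalier and Sherali [11] reduce continuous demand on a line to a family of linear programs; we know of no polynomial bound for that approach. Our handling of large $k$ is a finite version of the allocation rule of Panter and Dite [12].

**Cubic polynomials.** Del Pia and Khajavirad [13] show that box-constrained quadratic programs on forests are tractable, whereas quartic programs on paths are NP-hard. On a line, our loss is piecewise cubic with exponentially many pieces. Within a piece we use an idea of Ahmadi and Zhang [14]: a cubic is convex on a convex region that contains all its local minima. We show how to find polynomially many pieces that suffice.

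### Paper structure

Section 2 states the results and algorithms, and the proofs are in the appendix. Section A treats points. Sections B and C prove hardness. Section D orders near-optimal chains, and Sections E and F analyze the two algorithms.

## 2 Theoretical Results

### 2.1 Notation and Definitions

**Notations.** We write $x_+:=\max\{x,0\}$. Running times count bit operations. ETH is the Exponential Time Hypothesis [15].

On a line, the loss is a sum over pairs of consecutive centers. The next definition lets each pair have its own density, and adds a small regularizer.

**Definition 2 (chain).** Let $p_1,\dots,p_J$ be non-negative rational step functions that vanish outside $[0,1]$ and jump only in a finite set $\mathcal A\subset\mathbb Q$. For $\gamma\in(0,1]$, the cost of the $i$-th *link* is
$$h_i(c,c'):=\int\big(\min\{z-c,\;c'-z\}\big)_+^r\,p_i(z)\,dz+\gamma(c'-c)^2 .$$
For $1\le j\le J$, a *$j$-chain ending at $x$* is a real vector $y=(y_0,\dots,y_j)$ with $y_0=0$ and $y_j=x$. Its cost is $F(y):=\sum_{i=1}^j h_i(y_{i-1},y_i)$, and $V_j(x)$ is the least such cost. The chain is *$\eta$-optimal* if its entries lie in $[0,1]$ and $F(y)\le V_j(x)+\eta$.

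**Definition 3 (type).** The *type* of a $j$-chain $y$ is the list of signs, in $\{-1,0,1\}$, of $y_i-a$ and $y_{i-1}+y_i-2a$, over all $1\le i\le j$ and $a\in\mathcal A$.

### 2.2 Two parallel lines

We begin with the easy case of points; see Section A for the proof.

**Proposition 1.** *For weighted points on two parallel lines in $\mathbb R^2$, Problem 1 has a high-precision algorithm. For $r=2$ it is solvable exactly in polynomial time.*

Our main result is that this fails for segments; see Section C for the proof.

**Theorem 1.** *For segments on two parallel lines in $\mathbb R^2$, it is NP-hard to decide whether $\mathrm{opt}$ is at most a given rational, in each of the following cases:*

*(i) $r=2$, and the segments are unweighted and have length $1$.*

*(ii) $r=1$, and the segments are weighted.*

*In both cases there is no high-precision algorithm unless $\mathrm P=\mathrm{NP}$. Under ETH there is no $(1+\varepsilon)$-approximation in time $\mathrm{poly}(N,k)\cdot(1/\varepsilon)^{o(1)}$.*

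Since the segments in (i) have unit length, that case also covers integration with respect to arc length.

### 2.3 Algorithms

**Overview of Algorithm 1.** The algorithm is a dynamic program over the continuous endpoint $x$. The type of a near-optimal chain is monotone in $x$, so bisection finds the few places where it changes. For each type found, a subroutine $\mathrm{Solve}$ (Lemma 4) computes a chain by convex programming.

> **Algorithm 1:** $\mathrm{Chain}(p_1,\dots,p_J,\gamma,\eta)$
>
> **Input:** Data as in Definition 2, where $\gamma,\eta\in(0,1]$ are powers of two.
>
> **Output:** An $\eta$-optimal $J$-chain ending at $1$.
>
> 1. Let $\Lambda$ be the least power of two that is at least $10\max\{1,\max_i\sup p_i\}$. Put $K:=(4\Lambda/\gamma)^J$, $\rho_j:=\eta\,(4\Lambda K)^{j-J}$ and $\eta_j:=(\rho_j/(2K))^2$.
> 2. Define $\mathrm{Eval}_1(x):=(0,x)$.
> 3. For $j=1,\dots,J-1$:
>    - Put $Y_j:=\{\mathrm{Eval}_j(0),\mathrm{Eval}_j(1)\}$.
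>    - While two chains in $Y_j$ with consecutive endpoints $x'<x''$ have different types and $x''-x'>\rho_j$, add $\mathrm{Eval}_j((x'+x'')/2)$ to $Y_j$.
>    - Define $\mathrm{Eval}_{j+1}(x)$ as the cheapest of the following: the chains $(y,x)$ for $y\in Y_j$, and the outputs of $\mathrm{Solve}(\sigma,x,\eta_{j+1})$ for all types $\sigma$ that extend the type of some $y\in Y_j$ by one link.
> 4. Return $\mathrm{Eval}_J(1)$.

Its guarantee is proved in Section E.

**Theorem 2.** *Algorithm 1 returns an $\eta$-optimal $J$-chain ending at $1$, in time polynomial in the bit length of its input.*

**Overview of Algorithm 2.** For segments, $k$ may be exponentially larger than $n$. Optimal centers are equally spaced wherever the density is constant, and their number there can be predicted up to $O(n)$. We merge each long run into one link and call Algorithm 1 on the $O(n^2)$ links that remain.

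> **Algorithm 2:** $\text{Line-Segments}(L,k,\varepsilon)$
>
> **Input:** Weighted segments $L$ in $\mathbb R$, an integer $k\ge1$, and $\varepsilon\in(0,1]$.
>
> **Output:** At most $k$ centers, given as $O(n^2)$ arithmetic progressions.
>
> 1. If $L$ consists of at most $k$ distinct points, return them. Otherwise scale the weights to sum to $1$, map $L$ affinely into $[1/3,2/3]$, and pick a power of two $\xi\le\varepsilon\cdot\mathrm{opt}/5$ as in Section F.
> 2. Extend each point of $L$ to a segment of length $\xi$ in $[1/3,2/3]$. Let $p$ be the resulting density. Split $[1/3,2/3]$ into consecutive intervals $I_1,\dots,I_{n'}$, where $n'\le 2n+1$, such that $p$ has a constant value $\pi_l$ on $I_l$.
> 3. Put $\omega_l:=\pi_l^{1/(r+1)}|I_l|$ and $e:=8n'+1$. For $0\le l\le n'$, compute an integer $k_l$ within $1$ of $k\sum_{i\le l}\omega_i/\sum_i\omega_i$.
> 4. Start with entries numbered $0,\dots,k+1$, whose links all have density $p$. Whenever $q_l:=k_l-k_{l-1}-2e-1\ge2$, merge the $q_l$ links between entries $k_{l-1}+e+1$ and $k_l-e$. Let $J$ be the number of links left.
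> 5. Give this merged link the density $\pi_l/q_l^r$ on $I_l$ and $\Lambda':=32(J\sup p/\xi)^3$ on $[0,1]\setminus I_l$.
> 6. Compute $y$ by Algorithm 1, with $\gamma=\eta=\xi$.
> 7. Take $y_1,\dots,y_{J-1}$ and the points that divide each merged link into $q_l$ equal parts. Move each to its nearest point of $[1/3,2/3]$, undo the affine map, and return the result.

The next theorem shows that the two lines in Theorem 1 cannot be reduced to one; see Section F.

**Theorem 3.** *For $r\in\{1,2\}$, Algorithm 2 returns centers of loss at most $(1+\varepsilon)\mathrm{opt}$, in time $\mathrm{poly}(N,\log k,\log(1/\varepsilon))$.*

### Conclusion and future work

On two parallel lines, the polynomial dependence on $1/\varepsilon$ in the reduction of [1] is unavoidable under ETH. On one line, it can be replaced by a polylogarithmic one.

Our algorithm uses the ellipsoid method and has not been implemented. We leave open whether $k$-median is hard for unweighted segments on two lines. We also leave open whether one line remains easy for $r\ge3$, where the pieces are no longer cubic.

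# Appendix

## A Points on two parallel lines

*Proof of Proposition 1.* Fix optimal centers, and break ties by index. The Voronoi cells are then convex and disjoint. Hence each cluster consists of a run of consecutive points on each line, where a run may be empty.

Two clusters that meet both lines appear in the same order on both, since otherwise their convex hulls would cross. So the clusters can be listed in an order that agrees with both lines. A dynamic program over pairs of prefixes finds the best such partition, using $O(kn^4)$ transitions.

Each transition needs the optimal one-center loss of a cluster. For $r=2$ it is attained at the centroid. For $r=1$ it is a convex program, which the ellipsoid method solves within a factor of $1+\varepsilon$ in time $\mathrm{poly}(N,\log(1/\varepsilon))$. ∎

## B A piecewise quadratic energy for Partition

An instance of Partition consists of positive integers $a_1,\dots,a_m$ with sum $S$. It is a *yes-instance* if $\sum_i\pm a_i=0$ for some choice of signs. In this section we build an energy that detects yes-instances, and in the next we realize it by segments. All constants hidden in $O(\cdot)$ in these two sections are absolute.

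Fix $g\in[0,1/10]$ and $H\in[2,3]$, and put $k:=2m$. There are $k$ *sites* $A_j:=(2j,0)$. For $1\le j<k$, *gate* $j$ lies between $A_j$ and $A_{j+1}$. The gates hold *wires*. A wire $e$ has a variable $\tau_e$ and a height $y_e$, which is $-g$ for a *lower* wire and $H$ for an *upper* one.

- Gate $2i-1$ holds a lower wire with variable $b_i$, and an upper wire with variable $t_i$. The latter is called the $i$-th *switch*.
- Gate $2i$ holds one wire with variable $v_i$. It is lower for odd $i$ and upper for even $i$. We put $v_0=v_m=0$.

Of the two variables $v_{i-1}$ and $v_i$, let $s_i$ be the one with even index and $u_i$ the one with odd index. Define
$$f_j(\tau):=\sum_{e\text{ at gate }j}\tau_e\,(1,y_e)+\sum_{e\text{ at gate }j-1}\tau_e\,(1,-y_e),\qquad \Gamma(\tau):=\sum_{j=1}^k\|f_j(\tau)\|^2 .$$
Later, $\tau_e$ will be the mass that crosses a gate along $e$, and $f_j$ will be the resulting pull on center $j$.

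Put $P:=1+gH$, $B:=1-g^2$, $T:=H^2-1$, $R:=1-gH$ and $\nu:=(T-P)/(2R)$. All five lie between positive absolute constants. Let
$$X_i:=\nu s_i-b_i+\frac TP\,t_i,\qquad Y_i:=\nu u_i-b_i-\frac PB\,t_i,\qquad Z(\tau):=\frac1\nu\sum_{i=1}^m\big(PX_i^2+BY_i^2\big).$$

**Proposition 2.** *We have $\Gamma+Z=\sum_e\kappa_e\tau_e^2$, where $2\le\kappa_e=O(1)$. The coefficients take at most four values, each a fixed rational function of $g^2$, $gH$ and $H^2$. All switches have the same coefficient, which we denote by $\theta$.*

*Proof.* The mixed terms of $\Gamma$ are, for each $i$,
$$2P\,s_ib_i-2T\,s_it_i+2B\,u_ib_i+2P\,u_it_i+4R\,b_it_i .$$
Those of $Z$ are
$$-2P\,s_ib_i+2T\,s_it_i-2B\,u_ib_i-2P\,u_it_i-\frac{2(T-P)}{\nu}\,b_it_i .$$
They cancel by the choice of $\nu$. The coefficient of $\tau_e^2$ depends only on the height of $e$ and the parity of its gate, and $\Gamma$ alone contributes $2(1+y_e^2)$ to it. ∎

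For a sufficiently small rational constant $c>0$, put
$$\delta:=\frac{c}{8mS^3},\qquad \alpha_i:=\delta a_i,\qquad \Delta:=(\delta S)^3=\frac{c\,\delta^2}{8m}.$$
For the $i$-th switch let $\Phi_e(t):=\frac{2\theta}3\big(t^2+(|t|-\alpha_i)_+^2\big)$. For every other wire let $\Phi_e(t):=\kappa_et^2$. The *energy* is
$$E(\tau):=\sum_e\Phi_e(\tau_e)-\Gamma(\tau)+E_0,\qquad\text{where } E_0:=\frac{2\theta}3\sum_i\alpha_i^2 .$$

**Lemma 1.** *The energy is non-negative, and Claims (i)–(iii) hold:*

*(i) In a yes-instance, $E(\tau)=0$ for some $\tau$ with $\|\tau\|_\infty\le1$.*

*(ii) In a no-instance, $E(\tau)\ge8\Delta$ for every $\tau$.*

*(iii) If $\|\tau\|_\infty\le1$, then $\|\tau\|_\infty^3=O(\Delta+mE(\tau))$.*

*Proof.* By Proposition 2, $E=Z+\sum_iW_i(t_i)$, where
$$W_i(t)=\frac\theta3\big(2\alpha_i^2-t^2+2(|t|-\alpha_i)_+^2\big).$$
For $|t|\ge\alpha_i$ this equals $\frac\theta3(|t|-2\alpha_i)^2$. For $|t|\le\alpha_i$ it is at least $\frac\theta6(|t|-2\alpha_i)^2$, since the difference is $\frac\theta6|t|(4\alpha_i-3|t|)$. Hence $E\ge0$, and the Cauchy–Schwarz inequality gives
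$$\sum_i\Big(|X_i|+|Y_i|+\big||t_i|-2\alpha_i\big|\Big)=O(\sqrt{mE}). \tag{1}$$

Put $\psi:=T/P+P/B$. We have $Y_i-X_i=\nu(u_i-s_i)-\psi t_i$ and $u_i-s_i=(-1)^{i+1}(v_i-v_{i-1})$. Thus the variables $v_i$ are running sums:
$$\nu v_i=\sum_{l\le i}(-1)^{l+1}(\psi t_l+Y_l-X_l). \tag{2}$$
By (1), (2) and the definition of $X_i$, we obtain
$$\|\tau\|_\infty=O(\delta S+\sqrt{mE}). \tag{3}$$

For (i), choose $t_i=\pm2\alpha_i$ with $\sum_i(-1)^{i+1}t_i=0$. Put $v_i:=\frac\psi\nu\sum_{l\le i}(-1)^{l+1}t_l$, which agrees with $v_m=0$. Choose $b_i$ so that $X_i=0$. Then $Y_i=0$ as well, so $E=0$. By (3), $\|\tau\|_\infty\le1$ when $c$ is small.

For (ii), use (2) with $v_m=0$, and then (1). For suitable signs this gives $|\sum_i\pm2\alpha_i|=O(\sqrt{mE})$. In a no-instance the left side is at least $2\delta$. So $E\ge c\delta^2/m=8\Delta$ when $c$ is small.

For (iii), consider the larger term in (3). If it is $\delta S$, then $\|\tau\|_\infty^3=O(\Delta)$. Otherwise $\|\tau\|_\infty^3\le\|\tau\|_\infty^2=O(mE)$. ∎

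## C Realizing the energy by segments

Let $M$ be a large integer. For the $i$-th switch put $\lambda_e:=2\theta/(3M)$ and $o_e:=\lambda_e\alpha_i/2$. For every other wire put $\lambda_e:=\kappa_e/(2M)$ and $o_e:=0$.

A wire $e$ at gate $j$ becomes two horizontal segments of length $\lambda_e$, at the height of $e$. Their *offsets* from the abscissa $2j+1$ fill the intervals $[o_e-\lambda_e,\,o_e]$ and $[-o_e,\,\lambda_e-o_e]$. Thus $a_i$ is encoded by a tiny overlap of two segments.

With unit weights, a wire has mass $1$ on each side of offset $0$. For $t\in[-1,1]$, let $q_e(t)$ be the offset on the wire that has mass $1+t$ to its left. The function $q_e$ is odd. For $t\ge0$ it equals $\frac{\lambda_e}2\big(t+(t-\alpha_i)_+\big)$ on the $i$-th switch, and $\lambda_et$ on the other wires. In both cases,
$$\int_0^tq_e(x)\,dx=\frac{\Phi_e(t)}{4M}. \tag{4}$$

Each site will also receive private segments. For $\|\tau\|_\infty\le1$, the *partition $\tau$* puts the private segments of $A_j$ in cluster $j$. It cuts each wire $e$ of gate $j$ at offset $q_e(\tau_e)$, and gives the left part to cluster $j$ and the right part to cluster $j+1$.

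Let $\mathrm{cost}(\tau)$ be the loss of this partition when each cluster uses its best center. Let $U_0$ be the loss of the partition $0$ when cluster $j$ uses $A_j$.

**Lemma 2.** *In each case of Theorem 1, we can compute in time $\mathrm{poly}(m,\log S)$ an instance and rationals $U$ and $G>0$, with $|U|/G\le\mathrm{poly}(S)$, such that $\mathrm{opt}\le U+G$ for yes-instances and $\mathrm{opt}\ge U+3G$ for no-instances.*

*Proof.* **Case (i): $r=2$.** Let $M:=C_0m^2$ for a large integer constant $C_0$. Let $H:=2$ and $g:=4/(M-2)$.

*Construction.* In the partition $0$, the wires give cluster $j$ mass $1$ or $2$ on each line. If its upper mass is $1$, add a private segment of length $1/M$ centered at $(2j,2)$. Then add copies of one private segment of length $1/M$ on the lower line, called the *anchor*, until the lower mass is $M-2$.

The cluster now has mass $M$. Its centroid has height $0$, since $2\cdot2-(M-2)g=0$. Place the anchor so that the centroid is exactly $A_j$. This position is rational, and it is within $O(1/M)$ of $A_j$. It follows that $U_0=O(m)$.

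*The optimum is a partition $\tau$.* If no center is within $1/100$ of $A_j$, its anchor alone costs $\Omega(M)>U_0$. So an optimal solution has exactly one center $c_j$ within $1/100$ of each $A_j$.

The private segments of $A_j$ are then nearest to $c_j$. The middle of a wire at gate $j$ is within $\sqrt5$ of $A_j$ and $A_{j+1}$, and at distance at least $3$ from all other sites. So the wire is served by $c_j$ and $c_{j+1}$. Along the wire, $\|z-c_j\|^2-\|z-c_{j+1}\|^2$ increases from left to right. Hence
$$\mathrm{opt}=\min_{\|\tau\|_\infty\le1}\mathrm{cost}(\tau). \tag{5}$$

*The cost of a partition.* First keep the centers at the sites. Moving a point at offset $x$ from cluster $j+1$ to cluster $j$ changes its cost by $(1+x)^2-(1-x)^2=4x$. By (4), the partition $\tau$ then has loss $U_0+\sum_e\Phi_e(\tau_e)/M$.

Cluster $j$ has mass $M_j=M+O(\|\tau\|_\infty)$. By (4), its first moment about $A_j$ is $\tilde f_j=f_j(\tau)+O(\|\tau\|_\infty^2/M)$. Moving its center to its centroid saves exactly $\|\tilde f_j\|^2/M_j$. With $U:=U_0-E_0/M$, we get
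$$\big|M(\mathrm{cost}(\tau)-U)-E(\tau)\big|=O\Big(\frac{m\|\tau\|_\infty^3}{M}\Big)\le\Delta+\frac{E(\tau)}2,$$
where the inequality is by Lemma 1(iii) and the choice of $M$. Together with (5) and Lemma 1(i)–(ii), this proves the claim for $G:=\Delta/M$.

*Unit lengths.* At most five lengths occur. By Proposition 2, their numerators and denominators are at most $\mathrm{poly}(M)$. So they can be written as $n_1\lambda,\dots,n_5\lambda$, with integers $n_i\le\mathrm{poly}(M)$. Cut each segment of length $n_i\lambda$ into $n_i$ equal pieces, and repeat each piece $n_1\cdots n_5/n_i$ times. This multiplies every loss by $n_1\cdots n_5$. Finally scale the plane by $1/\lambda$, and scale $U$ and $G$ accordingly.

**Case (ii): $r=1$.** Here an anchor consists of three weighted points, so that its loss is smooth at its minimum.

*The anchor.* Call $x$ *Pythagorean* if $x$ and $\sqrt{1+x^2}$ are rational. Such numbers are dense. Fix Pythagorean constants $H_0\in(0,1/100]$ and $g_0\in(0,H_0/30]$. The two lines will have heights $-g_0$ and $H_0$.

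For $a_0\in(0,g_0)$ put $R_0:=\sqrt{a_0^2+g_0^2}$. Let $\varphi(z)$ be the weighted sum of distances from $z$ to the points $(\pm a_0,-g_0)$, of weight $1$ each, and to $(0,H_0)$, of weight $2g_0/R_0>1$. Then $\nabla\varphi(0)=0$ and $D:=\varphi(0)<0.03$. Moreover, $\nabla^2\varphi(0)=\mathrm{diag}(\varphi_1,\varphi_2)$, where
$$\varphi_1=\frac{2g_0^2}{R_0^3}+\frac{2g_0}{R_0H_0},\qquad \varphi_2=\frac{2a_0^2}{R_0^3}.$$

The ratio $\zeta:=\sqrt{\varphi_1/\varphi_2}$ is below $2$ at $a_0=g_0$, and tends to infinity as $a_0\to0$. So we can fix $a_0$ such that $a_0/g_0$ is Pythagorean and $\zeta H_0\in[2,3]$. We apply Section B with $H:=\zeta H_0$ and $g:=\zeta g_0\le1/10$. The numbers $g^2$, $gH$ and $H^2$ are rational.

*Construction.* Let $M:=\lceil C_0m/\Delta\rceil$ for a large constant $C_0$. Place wire $e$ at height $y_e/\zeta\in\{-g_0,H_0\}$, and give both its segments the rational weight $\mu_e:=\|(1,y_e/\zeta)\|$. The private segments of $A_j$ are the three points above, translated by $A_j$, with their weights multiplied by $M/\varphi_1$.

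In the partition $0$, each adjacent wire contributes $-(\pm1,y_e/\zeta)+O(1/M)$ to the gradient of the loss of cluster $j$ at $A_j$. The vectors $(\pm a_0,-g_0)/R_0$ form a rational basis of the plane. So we can cancel the main terms by changing the weights of the two lower anchor points by rationals of size $O(1)$, and we do so.

*The optimum is a partition $\tau$.* Divide all weights by $M/\varphi_1$. Comparing with $U_0$ shows that in an optimal solution the anchors, taken with their unchanged weights, cost at most $kD+O(m/M)$.

Consider the disjoint open unit discs around the sites. Suppose that $z$ anchors have a point served from outside their own disc. Each of them costs at least $0.99$. At most $z$ discs contain no center, so at most $z$ discs contain several. Hence at least $k-2z$ other anchors are served by a single center, and each costs at least $D$. The total is at least $kD+0.9z$, which forces $z=0$.

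So each disc contains one center $c_j$, and $\varphi(c_j-A_j)\le D+O(m/M)$. Since $\varphi$ is convex with the unique minimizer $0$, the center $c_j$ is within $1/100$ of $A_j$. Now (5) follows as before.

*The cost of a partition.* With the centers at the sites, moving a point of wire $e$ at offset $x$ to the left cluster changes its distance by $2x/\mu_e+O(x^2)$. By (4), the partition $\tau$ then has loss $U_0+\sum_e\Phi_e(\tau_e)/(2M)+O(m/M^2)$.

The loss of cluster $j$ is a convex function of its center. At $A_j$, its gradient is $-\mathrm{diag}(1,\zeta^{-1})f_j(\tau)+O(1/M)$ and its Hessian is $M\,\mathrm{diag}(1,\zeta^{-2})+O(1)$. Its third derivatives are $O(M)$ in a fixed neighborhood of $A_j$. So its minimizer is within $O(1/M)$ of $A_j$, and by Taylor's formula moving there saves $\|f_j(\tau)\|^2/(2M)+O(1/M^2)$.

Let $U$ be a rational within $O(m/M^2)$ of $U_0-E_0/(2M)$. Such a rational is obtained by expanding the distances along the wires to first order in the offset. Then
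$$\big|2M(\mathrm{cost}(\tau)-U)-E(\tau)\big|=O(m/M)\le\Delta .$$
By (5) and Lemma 1, the claim holds for $G:=\Delta/M$. ∎

*Proof of Theorem 1.* By Lemma 2, comparing $\mathrm{opt}$ with $U+2G$ decides Partition. So does a $(1+\varepsilon)$-approximation for some $\varepsilon=1/\mathrm{poly}(S)$. Indeed, the loss of given centers is a sum of elementary integrals, and can be evaluated to this accuracy in polynomial time. Since $\log(1/\varepsilon)=O(\log S)$, a high-precision algorithm implies $\mathrm P=\mathrm{NP}$.

Under ETH, 3-SAT on formulas with $s$ variables and clauses in total cannot be decided in time $2^{o(s)}$ [15]. The textbook reduction through Subset Sum yields Partition instances with $m=O(s)$ and $\log S=O(s)$. A running time of $\mathrm{poly}(N,k)(1/\varepsilon)^{o(1)}$ would decide them in time $2^{o(s)}$. ∎

## D Near-optimal chains are ordered

We now use the notation of Definition 2 and Algorithm 1. With $b:=(c+c')/2$, we have
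$$-\partial_1h_i=2\gamma(c'-c)+\int_c^{b}r(z-c)^{r-1}p_i(z)\,dz,\qquad \partial_2h_i=2\gamma(c'-c)+\int_b^{c'}r(c'-z)^{r-1}p_i(z)\,dz,$$
where the integrals are omitted if $c\ge c'$. These formulas and the definition of $h_i$ give four properties.

- **(P1)** On $[-1,2]^2$, both partial derivatives are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in each argument.
- **(P2)** The function $c'\mapsto\partial_1h_i(c,c')+2\gamma c'$ is non-increasing. This implies the Monge inequality $h_i(a,b)+h_i(a',b')\le h_i(a,b')+h_i(a',b)$ for all $a\le a'$ and $b\le b'$.
- **(P3)** Both $-\partial_1h_i$ and $\partial_2h_i$ have the sign of $c'-c$.
- **(P4)** If $c<c'$, and the positions of $c$, $(c+c')/2$ and $c'$ relative to $\mathcal A$ are fixed, then $h_i$ is a polynomial of degree at most $3$.

Optimal chains exist since $\gamma>0$. They satisfy $\partial F/\partial y_i=0$ for $0<i<j$, so by (P3) all their increments have the same sign. Thus an optimal chain ending at $x\in[0,1]$ lies in $[0,1]$, and it is strictly increasing if $x>0$.

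**Proposition 3.** *Every $\eta$-optimal $j$-chain satisfies $|\partial F/\partial y_i|\le2\sqrt{\Lambda\eta}$ for $0<i<j$.*

*Proof.* Let $u$ be this derivative. By (P1), $|u|\le2\Lambda$, and the derivative is $2\Lambda$-Lipschitz in $y_i\in[-1,2]$. So subtracting $u/(2\Lambda)$ from $y_i$ lowers the cost by at least $u^2/(4\Lambda)$. This is at most $\eta$. ∎

**Lemma 3.** *Let $y$ and $z$ be $\eta$-optimal $j$-chains with $z_j-y_j>K\sqrt\eta$. Then $y_i<z_i$ for every $1\le i\le j$.*

*Proof.* Suppose not, and let $i$ be the last index with $y_i\ge z_i$, so that $1\le i<j$. Exchange the tails:
$$y':=(y_0,\dots,y_i,z_{i+1},\dots,z_j),\qquad z':=(z_0,\dots,z_i,y_{i+1},\dots,y_j).$$
The Monge inequality gives $F(y')+F(z')\le F(y)+F(z)$. Since $F(z')\ge V_j(y_j)$, the chain $y'$ is $2\eta$-optimal.

Put $d_l:=|y_l-y'_l|$, so that $d_0=d_1=0$. For $0<l<j$ we have
$$2\gamma\,d_{l+1}\le\big|\partial_1h_{l+1}(y_l,y_{l+1})-\partial_1h_{l+1}(y_l,y'_{l+1})\big|\le\Lambda\big(d_{l-1}+2d_l+5\sqrt\eta\big),$$
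where the first inequality is by (P2), and the second is by (P1) and by Proposition 3 applied to $y$ and $y'$ at index $l$. Thus $d_{l+1}\le(4\Lambda/\gamma)\max\{\sqrt\eta,d_{l-1},d_l\}$. By induction $z_j-y_j=d_j\le K\sqrt\eta$, which is a contradiction. ∎

## E Analysis of Algorithm 1

We use the following standard form of the ellipsoid method [16]. Let $\mathcal R\subseteq[0,1]^s$ be a closed convex set that has a polynomial-time separation oracle and contains some ball of radius $\varrho$. Let $f$ be a rational polynomial of degree at most $3$ that is convex on $\mathcal R$. Then we can find a rational point of $\mathcal R$ with value at most $\min_{\mathcal R}f+\beta$, in time polynomial in $s$, the bit length of $f$, and $\log(1/(\varrho\beta))$.

**Lemma 4.** *There is a polynomial-time procedure $\mathrm{Solve}(\sigma,x,\eta)$ that returns either nothing or a chain in $[0,1]$ ending at $x$. If $x\in(0,1]$ and some optimal chain ending at $x$ has type $\sigma$, then it returns an $\eta$-optimal chain.*

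*Proof.* Let $\mathcal P$ be the set of strictly increasing chains of type $\sigma$ that end at $x$. It is defined by linear equations and strict linear inequalities. If it is empty, return nothing. If it is a single chain, return that chain. Otherwise eliminate variables using the equations. This makes $\mathcal P$ an open polytope in $[0,1]^s$ for some $s<J$, and such a polytope contains a ball of radius $2^{-\mathrm{poly}}$.

By (P4), $F$ agrees on the closure $\overline{\mathcal P}$ with a polynomial $f$ of degree at most $3$. Put $\beta:=\eta/(J+1)$ and
$$\mathcal R:=\{y\in\overline{\mathcal P}:\ \nabla^2f(y)+2\beta I\succeq0\}.$$
The Hessian of $f$ is affine in $y$. Hence $\mathcal R$ is convex, and $f(y)+\beta\|y\|^2$ is convex on it. Symmetric Gaussian elimination provides a separation oracle.

Suppose that an optimal chain $w$ has type $\sigma$, and that $x>0$. Then $w$ minimizes $f$ on the open set $\mathcal P$, so $\nabla^2f(w)\succeq0$. Therefore $\mathcal R$ contains $w+t(\mathcal P-w)$ for some $t=\beta\,2^{-\mathrm{poly}}$, and so it contains a ball of radius $\beta\,2^{-\mathrm{poly}}$. The ellipsoid method, applied to $f+\beta\|\cdot\|^2$, returns $y\in\mathcal R$ with
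$$f(y)\le f(w)+\beta\|w\|^2+\beta\le f(w)+\eta .$$
If the method finds no point of $\mathcal R$ within its time bound, we return nothing. ∎

*Proof of Theorem 2.* The parameters satisfy
$$\rho_j>K\sqrt{\eta_j},\qquad \eta_{j+1}\ge\eta_j+\Lambda\rho_j^2,\qquad \eta_J\le\eta. \tag{6}$$

**Correctness.** We prove by induction that $\mathrm{Eval}_j(x)$ is $\eta_j$-optimal for every rational $x\in[0,1]$. This is clear for $j=1$. Assume it for $j$, and let $w$ be an optimal $(j+1)$-chain ending at $x$. Its prefix $(w_0,\dots,w_j)$ is an optimal $j$-chain.

*Case 1: some $y\in Y_j$ has $|y_j-w_j|\le\rho_j$.* Replace $w_j$ by $y_j$. The cost rises by at most $\Lambda\rho_j^2$, by (P1) and since $\partial F/\partial w_j=0$. Next replace the whole prefix by $y$. The cost rises by at most $\eta_j$ more. By (6), the candidate $(y,x)$ is $\eta_{j+1}$-optimal.

*Case 2: there is no such $y$.* Let $y,z\in Y_j$ have consecutive endpoints with $y_j<w_j<z_j$. Both gaps exceed $\rho_j$. Since the bisection has stopped, $y$ and $z$ have the same type. By Lemma 3 and (6), $y_i<w_i<z_i$ for all $1\le i\le j$. Every sign in a type is non-decreasing in the entries of the chain, so the prefix of $w$ has this type too. Hence the type of $w$ is passed to $\mathrm{Solve}$. Since $x\ge w_j>0$, Lemma 4 yields an $\eta_{j+1}$-optimal candidate.

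**Running time.** The endpoints in $Y_j$ are distinct multiples of $\rho_j$. By Lemma 3, the chains in $Y_j$ increase entrywise with their endpoints. A type has $2j|\mathcal A|$ signs, and each changes at most twice along $Y_j$. So at most $4j|\mathcal A|$ intervals are split at each depth of the bisection, and
$$|Y_j|\le2+4j|\mathcal A|\log_2(1/\rho_j).$$
Here $\log(1/\rho_j)=O\big(J^2\log(\Lambda/\gamma)+\log(1/\eta)\big)$.

Given $x$, a type has at most $2|\mathcal A|+1$ extensions, one for each position of the new midpoint. So each call to $\mathrm{Eval}_{j+1}$ reads the stored set $Y_j$ and calls $\mathrm{Solve}$ polynomially many times. The inputs of $\mathrm{Solve}$ have polynomial length, and stored chains are only extended by grid points. Hence all bit lengths stay polynomial. ∎

## F Analysis of Algorithm 2

We first show that Line 3 predicts where the optimal centers lie.

**Lemma 5.** *Let $C\subset[1/3,2/3]$ be optimal for the density $p$, and put $m_l:=|C\cap I_l|$. Then the centers within each $I_l$ are equally spaced, and $|\sum_{i\le l}m_i-k_l|\le e$ for every $l$.*

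*Proof.* Since the input has a density, an additional center can always lower the loss. So $|C|=k$ and no center is redundant. In particular, $m_l\le2$ if $\pi_l=0$.

Suppose that $\pi_l>0$. The loss between two consecutive centers of $I_l$ at distance $s$ is $\kappa\pi_ls^{r+1}$, where $\kappa:=2^{-r}/(r+1)$. By strict convexity, all these distances are equal.

If $m_l\ge2$, the first center of $I_l$ is within the common distance $s$ of the left end of $I_l$. Otherwise its cell would extend more than $s/2$ to the left inside $I_l$, and exactly $s/2$ to the right, so moving it left would lower the loss. The same holds at the right end. Hence the distance $D_l$ between the first and last centers of $I_l$ satisfies
$$\frac{m_l-1}{m_l+1}\,|I_l|\le D_l\le|I_l|,$$
and the loss between them is $\kappa\pi_lD_l^{r+1}/(m_l-1)^r$.

If $m_l\ge3$, delete an inner center and respace the other inner centers. By the mean value theorem, this costs at most $r\kappa\big(\omega_l/(m_l-2)\big)^{r+1}$.

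On the other hand, one more center in $I_l$ saves at least $r\kappa\big(\omega_l/(m_l+4)\big)^{r+1}$ inside $I_l$. For $m_l\ge2$, respacing saves at least $r\kappa\pi_l(D_l/m_l)^{r+1}$, and $D_l/m_l\ge|I_l|/(m_l+4)$. For $m_l\le1$, put the new center in the middle of a center-free subinterval of length $|I_l|/2$. This saves at least $\kappa(1-2^{-r})(\omega_l/2)^{r+1}\ge r\kappa(\omega_l/4)^{r+1}$.

Moving a center from one interval to another cannot help. So for all $l,l'$ with $\omega_l,\omega_{l'}>0$,
$$\frac{m_l-2}{\omega_l}\le\frac{m_{l'}+4}{\omega_{l'}} .$$
Hence there is a real $t$ with $|m_l-t\omega_l|\le4$ for every $l$. Summing over a prefix, and over all the intervals, shows that $\sum_{i\le l}m_i$ is within $8n'$ of $k\sum_{i\le l}\omega_i/\sum_i\omega_i$. ∎

*Proof of Theorem 3.* **Choice of $\xi$.** Consider the normalized input. If some segment has length $\lambda>0$ and weight $w$, then at least half of it is at distance at least $\lambda/(4k)$ from any $k$ centers. So $\mathrm{opt}\ge\frac w2(\lambda/(4k))^r$. Otherwise there are more than $k$ distinct points, and two of them share a center. Then $\mathrm{opt}\ge w(\lambda/2)^r$, where $w$ is the least weight and $\lambda$ is the least positive gap. These bounds let us choose $\xi$ with $\log(1/\xi)=\mathrm{poly}(N,\log k,\log(1/\varepsilon))$.

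Line 2 changes the loss of any centers in $[1/3,2/3]$ by at most $\xi$. Let $\mathrm{opt}'\le\mathrm{opt}+\xi$ be the optimum for the density $p$.

**From centers to a chain.** Sort the optimal centers for $p$, and add $0$ and $1$ as the first and last entries. No point of $[1/3,2/3]$ is closer to these two entries than to the centers. By Lemma 5, each merged link spans $q_l$ equal gaps inside $I_l$. If its length is $D$, the integral in its cost is
$$\kappa\pi_lq_l^{-r}D^{r+1}=q_l\cdot\kappa\pi_l(D/q_l)^{r+1},$$
which is exactly the loss on those gaps. The regularizers sum to at most $\gamma$. By Theorem 2, the chain computed in Line 6 therefore satisfies
$$F(y)\le\mathrm{opt}'+2\xi\le1 .$$

**From the chain to centers.** Let $C'$ consist of all entries of $y$ and the dividing points of Line 7. Since $y$ runs from $0$ to $1$, its increasing links cover $[1/3,2/3]$. On an unmerged increasing link, the loss of $C'$ is at most the cost of the link.

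Consider a merged increasing link $[c,c']$ with cost $h$, and let $o$ be the length of $[c,c']\setminus I_l$. The density of this link is at least $\pi_l/q_l^r$ throughout $[0,1]$. So the loss of $C'$ on $[c,c']$ is at most
$$\kappa\pi_lq_l^{-r}(c'-c)^{r+1}+o\sup p\le h+o\sup p .$$
At least half of $[c,c']\setminus I_l$ is at distance at least $o/4$ from both $c$ and $c'$. Hence $1\ge h\ge\Lambda'o^3/32$, which gives $o\sup p\le\xi/J$.

Summing over the links, the loss of $C'$ for $p$ is at most $F(y)+\xi$. Dropping the first and last entries of $y$ and moving the other $k$ points into $[1/3,2/3]$ does not increase it. Undoing Line 2 adds at most $\xi$. So the output has loss at most
$$\mathrm{opt}'+4\xi\le\mathrm{opt}+5\xi\le(1+\varepsilon)\,\mathrm{opt}.$$

**Running time.** After merging, $J=O(n'e)=O(n^2)$ links remain. Every number passed to Algorithm 1 has length $\mathrm{poly}(N,\log k,\log(1/\varepsilon))$, and the roots in Line 3 are needed only to that many bits. The bound now follows from Theorem 2. Each merged link contributes one arithmetic progression and at most two further points to the output, so the centers are never listed individually. ∎
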